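\documentclass{article}
\usepackage{amsmath, amssymb}

\newcommand{\aff}{\operatorname{aff}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}
\begin{center}
{\bf\large The Exact Hierarchy of Nominal Association Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when the implications in the hierarchy of nominal association measures of Huang, Shi and Wang can be reversed, for every number $n$ of response categories, every marginal distribution and every explanatory variable. To each contingency table we attach a set of response categories, its core, which can be computed in polynomial time. The association vector determines an off-diagonal entry of the association matrix if and only if at least one of its two indices is outside the core. If the core has $k$ elements, the association matrices sharing that vector form a convex set of dimension $k(k-3)/2$. The tables that can be recovered entirely from their association vector are also classified. Finally, every association vector is attained by an explanatory variable with at most $n$ categories, and this number is best possible.
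\end{abstract}

\section{INTRODUCTION}

Unordered responses with several levels arise in diagnosis, credit rating and consumer research. An analyst comparing predictors of such a response may report one overall figure, such as the $\tau$ of Goodman and Kruskal (1954), or one figure for each category, or a complete matrix of expected errors. The shorter summaries are easier to use, so it matters what they leave out.

Huang, Shi and Wang (2011, 2013) studied these three levels for proportional prediction. They defined an association matrix, an association vector obtained from its diagonal, and global association degrees obtained by averaging the vector. Their hierarchy theorem orders five relations E-1, \dots, E-5 between explanatory variables from strongest to weakest. The last three are equality of the matrices, of the vectors and of the global degrees, and the theorem shows that these three coincide for a binary response. For other responses they gave particular examples in which the converses fail. The same matrix was later studied, under the name of collision matrix, by Friedbaum, Adiga and Tandon (2024).

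The closest mathematical work is in optimization. Bomze and Locatelli (2012) showed that a separable quadratic function can be minimized over the simplex in polynomial time. Dey and Kocuk (2025) studied the corresponding convex hull, which in statistical terms is the set of attainable pairs of a marginal distribution and an association vector. Blekherman, Dey, Dunbar and Kocuk (2026) proved that its doubly nonnegative relaxation is exact. These results say which vectors occur. To our knowledge, neither the family of matrices belonging to a given vector nor the number of categories needed to attain a vector has been determined for general $n$.

We strengthen the hierarchy theorem by giving a necessary and sufficient condition for each converse, at each explanatory variable. The information lost in passing from the matrix to the vector turns out to be confined to a single principal block, indexed by what we call the core. Within that block the vector fixes no linear feature beyond those implied by symmetry, the diagonal and the row sums. The core is found by repeatedly removing categories that follow a threshold pattern. This parallels the classical fact that the labelled graphs determined by their degrees are the threshold graphs of Chv\'atal and Hammer (1977); see Mahadev and Peled (1995). In our setting, however, the zero pattern alone does not decide the question. The same analysis shows that every association vector comes from a table with no more rows than columns.

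Section 2 recalls the association measures, and Section 3 defines the core. The exact hierarchy is stated in Section 4. Section 5 treats the number of explanatory categories. Examples are given in Section 6 and closing comments in Section 7. Proofs are collected in the Appendix.

\section{Association Matrix, Vector and Profiles}

Let the response $Y$ take values in $N=\{1,\dots,n\}$, $n\ge2$, with a fixed marginal distribution $p_s=p(Y=s)>0$. For a categorical variable $X$, put $Z_s=p(Y=s|X)$. The random vector $Z$ lies in the probability simplex $\Delta_N$ and has mean $p$.

\begin{definition}[Huang, Shi and Wang]
The association matrix $\gamma(Y|X)$ and the association vector $\Theta^{Y|X}$ have entries
\[
\gamma^{st}=\frac{E[Z_sZ_t]}{p_s},\qquad
\theta_s=\frac{\gamma^{ss}-p_s}{1-p_s}=\frac{\operatorname{Var}Z_s}{p_s(1-p_s)}.
\]
For a weight vector $\alpha\in\Delta_N$, the global association degree is $\tau_\alpha^{Y|X}=\sum_s\alpha_s\theta_s$.
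\end{definition}

We often use the symmetric form of the association matrix,
\[
C=(p_s\gamma^{st})=E[ZZ^T],\qquad C\one=p.
\]
Knowing $\Theta^{Y|X}$ amounts to knowing the diagonal of $C$.

By a {\it table on $N$} we mean a finitely supported probability measure $\mu$ on $\Delta_N$ whose mean is strictly positive. The points of its support $R$ are its {\it profiles}. The table of $X$ is the law of $Z$. It is the contingency table of $(X,Y)$ with proportional rows merged. Every table with mean $p$ arises in this way, since one can generate $X$ from $Y$ by $p(X=z|Y=s)=\mu(z)z_s/p_s$.

We write $z_A$ for the restriction of a vector to $A\subseteq N$, $|z|$ for the sum of its coordinates, $e_s$ for the unit vectors, and $x_+=\max(x,0)$.

\section{Threshold Structures and the Core}

\begin{definition}\label{defT}
A threshold structure of a table consists of a partition $N=S\cup J\cup L$ with $L\ne N$ (parts may be empty), numbers $c_s>0$ and $b_s$ for $s\in S$, and a real score $\lambda(z)$ for each profile, such that:
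\begin{enumerate}
\item[T1.] $z_s=c_s(\lambda(z)-b_s)_+$ for all $z\in R$ and $s\in S$;
\item[T2.] if $z\in R$ and $z_j>0$ for some $j\in J$, then $z$ vanishes on $(J\cup L)\setminus\{j\}$;
\item[T3.] every profile with $z_L\ne0$ has the largest score occurring in $R$;
\item[T4.] if some $j\in J$ is positive in more than one profile, then $L=\emptyset$ and every profile with $z_j>0$ has $\lambda(z)\ge\max_{s\in S}b_s$.
\end{enumerate}
The structure is complete if $L=\emptyset$. A table with no threshold structure is irreducible.
\end{definition}

Thus the categories in $S$ grow linearly with a common score once their thresholds are passed. The probability left over goes to a single category of $J$ or, at the top score only, to the block $L$.

A table on one or two categories always has a complete structure: take $S=\{1\}$, $J=N\setminus S$, $\lambda(z)=z_1$, $c_1=1$ and $b_1=0$. Hence an irreducible table has at least three categories.

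Suppose that $L\neq\emptyset$. By T1--T3, the profiles with $z_L\ne0$ have $z_J=0$ and a common $z_S$. They therefore have a common value $t_0=|z_L|$. The {\it reduced table} $\mu^L$ is the conditional law of $z_L/t_0$ given $z_L\ne0$. It is a table on $L$.

\begin{definition}
Starting from the table of $X$, choose a threshold structure and pass to the reduced table. Repeat until the chosen structure is complete or the table is irreducible. If this reduction ends at an irreducible table on four or more categories, these categories form the core of $X$. Otherwise the core is empty.
\end{definition}

\begin{theorem}\label{thmCore}
The core does not depend on the choices made in the reduction. For rational profiles it can be computed in polynomial time.
\end{theorem}

Notice that the core depends only on the set of profiles, and not on their probabilities.

\section{Hierarchy of Equivalence Relations and Its Converses}

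Let $\mathcal C$ consist of all variables with finitely many categories that can be jointly distributed with $Y$.

\begin{definition}
Two variables $X_1,X_2\in\mathcal C$ are
\begin{enumerate}
\item[] E-1 equivalent, if they determine each other and determine $Y$;
\item[] E-2 equivalent, if each determines $Y$;
\item[] E-P equivalent, if they have the same table;
\item[] E-3 equivalent, if $\gamma(Y|X_1)=\gamma(Y|X_2)$;
\item[] E-4 equivalent, if $\Theta^{Y|X_1}=\Theta^{Y|X_2}$;
\item[] E-5 equivalent for the weight vector $\alpha$, if $\tau_\alpha^{Y|X_1}=\tau_\alpha^{Y|X_2}$.
\end{enumerate}
\end{definition}

The numbered relations are those of Huang, Shi and Wang. The relation E-P is the equivalence of experiments of Blackwell (1953). Each relation in the list clearly implies the next. The first two apply only to variables that determine $Y$. For such a variable the E-2, E-P, E-3 and E-4 classes coincide, since $\theta_s=1$ forces $Z_s\in\{0,1\}$. Its E-1 class is smaller, as one sees by splitting a category at random.

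We now turn to the other converses. For $K\subseteq N$, let $\mathcal H_K$ be the space of symmetric $n\times n$ matrices that have zero diagonal and zero row sums and vanish outside $K\times K$.

\begin{theorem}\label{thmMain}
Let $X\in\mathcal C$ have core $K$, and put $k=|K|$.
\begin{enumerate}
\item[\rm(i)] The matrices $C(X')$ of the variables $X'$ that are E-4 equivalent to $X$ form a convex set with affine hull $C(X)+\mathcal H_K$. Its dimension is $k(k-3)/2$, and all these variables have core $K$.
\item[\rm(ii)] For $s\ne t$, the entry $\gamma^{st}$ is constant on the E-4 class of $X$ if and only if $\{s,t\}\not\subseteq K$. In particular, the E-4 and E-3 classes of $X$ coincide if and only if $K=\emptyset$.
\item[\rm(iii)] Let $\alpha$ have $n_0$ zero components, and put $\tau=\tau_\alpha^{Y|X}$. The association matrices in the E-5 class of $X$ form a convex set of dimension
\[
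\binom n2-1\quad\mbox{if }0<\tau<1,\qquad \binom{n_0}2\quad\mbox{if }\tau\in\{0,1\}.
\]
This class equals the E-4 class of $X$ if and only if it equals the E-3 class. That happens exactly when $n=2$, or when $\tau\in\{0,1\}$ and $n_0\le1$.
\end{enumerate}
\end{theorem}

For $n=2$ all these dimensions are zero, and we recover the binary statement of Huang, Shi and Wang. The next theorem says when the association vector determines the whole table.

\begin{theorem}\label{thmTable}
Fix any reduction of the table of $X$. The E-4 and E-P classes of $X$ coincide if and only if the reduction ends with a complete structure in which each $j\in J$ is positive in exactly one profile, and one of the following holds:
\begin{enumerate}
\item[\rm(a)] every profile has $z_J\ne0$;
\item[\rm(b)] $S\ne\emptyset$ and every profile with $z_J\ne0$ has $\lambda(z)\le\max_{s\in S}b_s$.
\end{enumerate}
\end{theorem}

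In many cases the core can be read off directly.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[\rm(i)] Suppose that every profile is strictly positive. Put $\sigma_s=\sqrt{p_s(1-p_s)\theta_s}$ and $A=\{s:\theta_s>0\}$. The core is $A$ if $|A|\ge4$ and $2\max_s\sigma_s<\sum_s\sigma_s$. Otherwise it is empty.
\item[\rm(ii)] If $a,b,c,d$ are distinct categories with $\gamma^{ab}\gamma^{cd}>0$ and $\gamma^{ac}=\gamma^{bd}=0$, then all four lie in the core.
\item[\rm(iii)] For $n\ge4$, the core is $N$ if and only if $\Theta^{Y|X}$ is an interior point of the set of attainable association vectors.
\item[\rm(iv)] For every $p$, the empty set and all subsets of $N$ with at least four elements occur as cores. Hence E-3 and E-4 are the same relation on $\mathcal C$ if and only if $n\le3$.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
For $N=\{s,t,r\}$, put $u_s=p_s(1-p_s)(1-\theta_s)$. The row sums give
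\begin{equation}\label{ternary}
\gamma^{st}=\frac{u_s+u_t-u_r}{2p_s}.
\end{equation}
This elementary case is implicit in Dey and Kocuk (2025, proof of Lemma 2). It shows that Remark 4.3 of Huang, Shi and Wang, which asserts that every step of the hierarchy is strict when $n>2$, needs $n>3$ for the step from E-3 to E-4.
\end{remark}

\section{Reducing the Number of Explanatory Categories}

We next ask how small a representative of an E-4 class can be. Carath\'eodory's theorem gives one with at most $2n$ categories. Half of that number suffices.

\begin{theorem}\label{thmSquare}
Every E-4 class contains a variable with at most $n$ categories. Moreover, the matrices $C$ of such members contain a nonempty relatively open subset of the affine space in Theorem \ref{thmMain}{\rm(i)}. If $\sum_s(1-p_s)(1-\theta_s)<1$, no member has fewer than $n$ categories.
\end{theorem}

Consequently, whenever a converse in Theorem \ref{thmMain} fails at $X$, the failure is witnessed by a variable with at most $n$ categories.

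\begin{remark}\rm
The level E-3 behaves differently. The least number of categories in an E-3 class is the least number of columns of a nonnegative matrix $B$ with $C=BB^T$, that is, the cp-rank of $C$. Lavi (2026) proved that the maximal cp-rank in order $n\ge5$ is at least $n(n-3)/2-1$. So preserving the matrix may require quadratically many categories, while preserving the vector never requires more than $n$.
\end{remark}

\section{EXAMPLES}

\begin{example}\rm
Consider five response categories and the following profiles, with arbitrary positive probabilities:
\[
\frac1{10}\begin{pmatrix}6&4&0&0&0\\5&3&2&0&0\\3&1&6&0&0\\4&2&0&4&0\\1&0&0&0&9\end{pmatrix}.
\]
Here $z_2=(z_1-0.2)_+$, so $S=\{1,2\}$, $J=\{3,4,5\}$ and $\lambda=z_1$ give a complete structure. The association vector determines the matrix. It does not determine the table, because category 3 is positive in two profiles.

Now replace the fourth row by $(5,1,0,4,0)$, which keeps the zero pattern. In any threshold structure, a category of $S$ occurs together with each category of $S\cup L$ in some profile of top score. Rows 2 and 4 show that categories 1 and 2 are not both in $S$. Hence $3,4\notin J$ by T2. As 3 and 4 never occur together, both are in $L$. Rows 2 and 3 and conditions T1--T3 then force $1,2\in L$. Category 5 occurs with 1 and never with 3, so $5\in L$. This contradicts $L\ne N$. The new table is therefore irreducible, and its association vector determines no off-diagonal entry.
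\end{example}

\begin{example}\rm
The profiles
\[
(.2,.8,0,0,0,0),\qquad(.4,0,.3,.3,0,0),\qquad(.4,0,0,0,.3,.3)
\]
have a structure with $S=\{1\}$, $J=\{2\}$ and $\lambda=z_1$. By Corollary \ref{cor}(ii), the core is $\{3,4,5,6\}$. The first two rows and columns of $\gamma$ are determined, and the remaining block varies in a two-dimensional set.
\end{example}

\begin{example}\rm
For the loan data in Huang, Shi and Wang (2011), with $Y=$ {\it Risk} and $X=$ {\it Age}, they report $p=(.4877,.0400,.4723)$ and $\Theta=(.5451,.0018,.5611)$. Formula (\ref{ternary}) gives $\gamma^{12}=.0437$, $\gamma^{13}=.1894$ and $\gamma^{23}=.4258$, in agreement with their matrix.

Their table of 24,000 observations has six response categories. It contains the rows $(1199,1274,346,66,33,1)$ and $(2,5,14,20,51,55)$. A threshold structure with $L\neq\emptyset$ would make these two strictly positive profiles agree in some coordinate. A complete one would make at least five coordinates change in the same direction. In fact three rise and three fall. So the core is $N$, and a nine-dimensional family of matrices shares the association vector of this table.
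\end{example}

\section{CONCLUDING REMARKS}

The core identifies the error rates of a proportional prediction that cannot be recovered from the accuracy lifts of the individual categories. With at most three response categories there are none. With four or more, the matrix is recoverable only on part of the boundary of the attainable region, and threshold structures describe that part exactly.

These results concern exact joint distributions. We have not studied their stability under sampling error. Nor have we characterized when E-3 implies the auxiliary relation E-P, which is the uniqueness problem for completely positive factorizations (see Shaked-Monderer (2020)).

\section*{APPENDIX}

For a table $\mu$, write $p_s=\int z_s\,d\mu$, $q_s=\int z_s^2\,d\mu$ and $C(\mu)=\int zz^Td\mu$. Two tables are {\it matched} if they have the same $(p,q)$. This is E-4 equivalence. Let $\mathcal F(\mu)$ be the set of matrices $C(\mu')$ with $\mu'$ matched to $\mu$. It is convex, because mixtures of matched tables are matched.

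Put $\phi(z)=(z_1,\dots,z_n,z_1^2,\dots,z_n^2)$, and let $\mathcal M\subseteq\mathbb R^{2n}$ be the convex cone generated by $\phi(\Delta_N)$. It is closed, since $\phi(\Delta_N)$ is compact and lies in a hyperplane that misses the origin. Given $S$, $c_s$ and $b_s$, we write
\[
y(\lambda)=\sum_{s\in S}c_s(\lambda-b_s)_+ .
\]

We begin with four lemmas. The first starts by separating convex from concave coordinates, as is usual for separable quadratic programs (cf.\ Bomze and Locatelli (2012)).

\begin{lemma}\label{lemZero}
Let $F(z)=\sum_s(a_sz_s^2+b_sz_s)$ with $(a,b)\ne0$. If $F\ge0$ on $\Delta_N$ and $F$ vanishes at all profiles of $\mu$, then $\mu$ has a threshold structure.
\end{lemma}

\noindent{\bf Proof.} Let $S$, $J$, $L$ be the sets where $a_s$ is positive, negative and zero. If $L=N$, then $b\ge0$ and $b\cdot p=0$, so $b=0$. Hence $L\ne N$.

Every zero $z\in\Delta_N$ of $F$ is a minimizer. So there is a number $\lambda(z)$ with
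\[
\partial_sF(z)=2a_sz_s+b_s\ge\lambda(z),\qquad\mbox{with equality if }z_s>0.
\]
This gives the formula in T1 at every zero, with $c_s=1/(2a_s)$. For distinct $j\in J$ and $t\in J\cup L$, the function $F$ is strictly concave in the direction $e_j-e_t$. Thus $z_j$ and $z_t$ cannot both be positive, which is T2. For $l\in L$, every zero has $\lambda(z)\le b_l$, with equality if $z_l>0$. This gives T3.

For T4, let $z\ne z'$ be profiles with $z_j,z_j'>0$, where $j\in J$. By T1 and T2 their scores differ, say $\lambda<\lambda'$. Let $U$ be the support of $z'$. Then $z$ is supported in $U$, and $d=z'-z$ satisfies $d_S\ge0$ and $d_j<0$. The vectors $g=\nabla F(z)-\lambda\one$ and $g'=\nabla F(z')-\lambda'\one$ are nonnegative and vanish on the supports of $z$ and $z'$, respectively. As $F$ is quadratic and $|d|=0$,
\[
0=2\big(F(z')-F(z)\big)=(g+g')\cdot d=g\cdot z'.
\]
Hence $g$ also vanishes on $U$. It follows that
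\[
\partial_sF(z+xd)=\lambda+x(\lambda'-\lambda)\qquad(s\in U,\ x\in\mathbb R),
\]
so $F$ vanishes on the whole line $z+xd$.

For some $x>1$ this line reaches a point $w\in\Delta_N$ with $w_j=0$. This point is a zero of $F$ supported in $S\cap U$, so $y(\lambda(w))=1$. Every profile $v$ has $y(\lambda(v))=|v_S|\le1$, and $y$ is strictly increasing where it is positive. Therefore $\lambda(v)\le\lambda(w)$ and $v_S\le w_S$.

If a profile $v$ had $v_l>0$ with $l\in L$, then $\lambda(v)=b_l\ge\lambda(w)$. This would give $|v_S|=1$, which is impossible. Since every category is positive in some profile, $L=\emptyset$. For the same reason $w_s>0$ for all $s\in S$, so $S\subseteq U$. Then $g_s=0$ gives $\lambda'>\lambda=2a_sz_s+b_s\ge b_s$ for all $s\in S$. This proves T4. $\square$

\begin{lemma}\label{lemIrr}
Let $\mu$ be irreducible. Then $(p,q)$ is an interior point of $\mathcal M$, every finite subset of $\Delta_N$ is contained in the support of a matched table, and $\aff\mathcal F(\mu)=C(\mu)+\mathcal H_N$.
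\end{lemma}

\noindent{\bf Proof.} If $(p,q)$ were not interior, some nonzero linear functional would be nonnegative on $\mathcal M$ and vanish at $(p,q)$. Its composition with $\phi$ would satisfy the hypotheses of Lemma \ref{lemZero}, a contradiction.

For a finite $V\subseteq\Delta_N$ and small $\varepsilon>0$ we therefore have $(p,q)-\varepsilon\sum_{v\in V}\phi(v)\in\mathcal M$. This yields a matched table $\mu'$ with mass at least $\varepsilon$ at each point of $V$.

Take for $V$ the vertices and edge midpoints of $\Delta_N$. The matrices $vv^T$ span all symmetric matrices, so any $H\in\mathcal H_N$ can be written as $\sum_v\eta_vvv^T$. Add $\delta\eta_v$ to the mass of $\mu'$ at each $v$, with $\delta$ small. The total mass, the mean and $q$ are unchanged, since $H\one=0$ and $H$ has zero diagonal. Thus $C(\mu')+\delta H\in\mathcal F(\mu)$. The inclusion $\mathcal F(\mu)\subseteq C(\mu)+\mathcal H_N$ is clear. $\square$

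\medskip
\noindent{\bf A quadratic function attached to a threshold structure.}
Fix a threshold structure of $\mu$ with $S\ne\emptyset$. For $0\le t\le1$, let $\Lambda(t)\ge\min_sb_s$ be the solution of $y(\Lambda(t))=1-t$. Put
\[
\xi(t)=\big(c_s(\Lambda(t)-b_s)_+\big)_{s\in S},\qquad t_*=1-y(\max_sb_s),\qquad T(z)=|z_{J\cup L}|.
\]
By T1, every profile has $z_S=\xi(T(z))$. Each $s\in S$ is positive in some profile, so $0<t_*\le1$. The map $\xi$ is affine on $[0,t_*]$.

On $[\min_sb_s,\infty)$ the function $y$ is strictly increasing, convex and piecewise linear. Hence
\[
\Lambda(t)=\beta_0-\beta_1t-\sum_i\kappa_i(t-r_i)_+,\qquad\beta_1>0,\quad\kappa_i>0,
\]
where the $r_i$ are the distinct numbers $1-y(b_s)$ that are less than 1. The least of them is $t_*$, unless $t_*=1$ and the sum is empty.

Let $G(v)=\sum_{s\in S}\big(v_s^2/(2c_s)+b_sv_s\big)$. The point $\xi(t)$ satisfies the optimality conditions for minimizing $G$ over $\{v\ge0:|v|=1-t\}$, with multiplier $\Lambda(t)$. By strict convexity it is the unique minimizer. Also $\frac d{dt}G(\xi(t))=-\Lambda(t)$ away from the $r_i$. For $\rho\ge0$ and $0<t\le1$, define
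\begin{align*}
h(t)&=\frac{G(\xi(0))-G(\xi(t))-\rho}{t}\\
&=\beta_0-\frac{\beta_1t}2-\sum_i\kappa_i\frac{(t-r_i)_+^2}{2t}-\frac\rho t.
\end{align*}
The function $(t-r)_+^2/t$ is continuously differentiable and nondecreasing. Its second derivative is $0$ for $t<r$ and $2r^2/t^3$ for $t>r$. Thus $h$ is differentiable and concave. We choose $\rho$ as follows.
\begin{itemize}
\item If $L=\emptyset$, take $\rho=0$. Then $h'<0$, and $h$ is affine on $(0,t_*]$ and strictly concave on $[t_*,1]$.
\item If $L\ne\emptyset$, take the $\rho>0$ for which $h'(t_0)=0$. It exists because $h'<0$ when $\rho=0$. Then $h$ is strictly concave. By T1 and T3, every profile has $T(z)\ge t_0$.
\end{itemize}
For each $j\in J\cup L$, choose a profile $z$ with $z_j>0$ and put $t_j=T(z)$. Let $\ell_j$ be the tangent line of $h$ at $t_j$. In both cases $\ell_j\ge h$ and $\ell_j$ is nonincreasing. Define
\[
F(z)=G(z_S)-G(\xi(0))+\rho+\sum_{j\in J\cup L}z_j\ell_j(z_j).
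\]
For $z\in\Delta_N$ with $T=T(z)>0$, the definition of $h$ gives
\begin{equation}\label{cert}
\begin{split}
F(z)={}&\big[G(z_S)-G(\xi(T))\big]+\sum_{j\in J\cup L}z_j\big[\ell_j(z_j)-\ell_j(T)\big]\\
&+\sum_{j\in J\cup L}z_j\big[\ell_j(T)-h(T)\big],
\end{split}
\end{equation}
and every bracket is nonnegative. For $T=0$ we have $F(z)\ge\rho$, with equality exactly when $z_S=\xi(0)$. So $F\ge0$ on $\Delta_N$.

We check that $F$ vanishes at each profile $z$, using $z_S=\xi(T)$.
\begin{itemize}
\item If $T=0$, then $L=\emptyset$ and $\rho=0$.
\item If $z_L\ne0$, then $z_J=0$ and $T=t_0$. Each $\ell_l$ with $l\in L$ is the constant $h(t_0)$.
\item If $z_j>0$ with $j\in J$, then $z_j=T$ by T2. By T4, either $T=t_j$, or $L=\emptyset$ and $T,t_j\le t_*$. In both cases $\ell_j(T)=h(T)$.
\end{itemize}
Since $F$ is a linear combination of $1$, $z_s$ and $z_s^2$, its integral is the same for all matched tables. Hence {\it every table matched to $\mu$ is supported on the zeros of $F$}.

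\begin{lemma}\label{lemRed}
Let $\mu$ have a threshold structure with $L\ne\emptyset$. The tables matched to $\mu$ are obtained, bijectively, by keeping the $|J|$ profiles with $z_J\ne0$ and their masses, and replacing the reduced table $\mu^L$ by any table $\omega$ matched to it. This changes $C$ only on $L\times L$, where it adds
\[
\pi t_0^2\big(C(\omega)-C(\mu^L)\big),\qquad\pi=\mu(z_L\ne0).
\]
\end{lemma}

\noindent{\bf Proof.} By T4, each $j\in J$ is positive in a single profile $z^{(j)}$, where its value is $t_j$. Let $\mu'$ be matched to $\mu$, and let $z$ be a profile of $\mu'$.

If $S\ne\emptyset$, then $F(z)=0$. Since $\rho>0$ and $h$ is strictly concave, (\ref{cert}) shows that $T>0$, that $z_S=\xi(T)$, and that $T=t_j$ whenever $z_j>0$ with $j\in J\cup L$. If $S=\emptyset$, the statements about $T$ hold trivially, with $T=t_j=t_0=1$.

In particular $z_j\le t_j$. For $j\in J$,
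\[
\int z_j(t_j-z_j)\,d\mu'=\int z_j(t_j-z_j)\,d\mu=0.
\]
So $z_j>0$ forces $z_j=t_j=T$, that is, $z=z^{(j)}$. The mass of this profile must be $p_j/t_j$.

All other profiles of $\mu'$ have $z_J=0$, $T=t_0$ and the same $z_S$. The same holds for $\mu$ itself, so their total mass is $\pi$. Let $\omega$ be the conditional law of $z_L/t_0$ on these profiles. Its first and second moments are $p_l/(\pi t_0)$ and $q_l/(\pi t_0^2)$, so it is matched to $\mu^L$.

Conversely, substitute any such $\omega$. Outside $L\times L$, the matrix $C$ depends on $\omega$ only through its mean. This gives the stated change of $C$, which has zero diagonal and zero row sums. So the new table is matched to $\mu$. $\square$

\begin{lemma}\label{lemComp}
Let $\mu$ have a complete threshold structure. Then $\mathcal F(\mu)$ is a single point. If $S=\emptyset$, no other table is matched to $\mu$.

If $S\ne\emptyset$, put $\gamma_j=q_j/p_j$ for $j\in J$. Let $I_j=(0,t_*]$ if $\gamma_j\le t_*$, and $I_j=\{\gamma_j\}$ otherwise. The matched tables then correspond bijectively to families of finitely supported measures $\nu_j$ on $I_j$ with
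\[
\int t\,d\nu_j=p_j,\qquad\int t^2d\nu_j=q_j,\qquad\sum_{j\in J}\nu_j(I_j)\le1.
\]
The table puts mass $\nu_j(t)$ at $(\xi(t),te_j)$ and the remaining mass at $w=(\xi(0),0)$.
\end{lemma}

\noindent{\bf Proof.} If $S=\emptyset$, all profiles are vertices by T2. Then $q=p$, which forces the table $\sum_sp_s\delta_{e_s}$.

Let $S\ne\emptyset$. Each $\ell_j$ is strictly decreasing. By (\ref{cert}), the zeros of $F$ are $w$ and the points $(\xi(t),te_j)$ with $\ell_j(t)=h(t)$. The set of such $t$ is $(0,t_*]$ if $t_j\le t_*$, and $\{t_j\}$ otherwise. It contains $\gamma_j$, which is a weighted average of the positive values of $z_j$. So this set is $I_j$, and every matched table has the stated form.

There is a vector $d_j$ with $(\xi(t),te_j)=w+td_j$ for all $t\in I_j$. This is trivial when $I_j$ is a point. Otherwise it holds because $\xi$ is affine on $[0,t_*]$. Hence every measure of the stated form has
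\[
C=ww^T+\sum_{j\in J}\big[p_j(wd_j^T+d_jw^T)+q_jd_jd_j^T\big].
\]
This matrix does not depend on the $\nu_j$, so it equals $C(\mu)$. In particular every such measure is matched to $\mu$. $\square$

\medskip
In the case $S\neq\emptyset$ of Lemma \ref{lemComp}, the Cauchy--Schwarz inequality gives $\nu_j(I_j)\ge m_j:=p_j^2/q_j$, with equality only for $\nu_j=m_j\delta_{\gamma_j}$. Hence $\sum_jm_j\le1$. These point masses define a matched table $\mu^\circ$ with at most $|J|+1$ profiles. For $|S|=1$, this decomposition appears in Dey and Kocuk (2025, proof of Theorem 3).

\medskip
\noindent{\bf Proof of Theorem \ref{thmMain}:}

(i). Let $K$ be the set produced by any one reduction. If the reduction ends with a complete structure, then $\mathcal F$ of the last table is a point by Lemma \ref{lemComp}. If it ends at an irreducible table on $K_0$, then the affine hull of $\mathcal F$ of that table has direction $\mathcal H_{K_0}$ by Lemma \ref{lemIrr}. By Lemma \ref{lemRed}, going back one step only pads the direction space with zero rows and columns.

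For $k_0=|K_0|\ge3$, the vectors $e_s+e_t$ with $s\ne t$ in $K_0$ span $\mathbb R^{K_0}$. So the row sum conditions are independent, and
\[
\dim\mathcal H_{K_0}=\binom{k_0}2-k_0=\frac{k_0(k_0-3)}2.
\]
This is zero for $k_0=3$. In all cases, therefore, $\aff\mathcal F(\mu)=C(\mu)+\mathcal H_K$.

For distinct $s,t,a,b\in K$, the symmetric part of $(e_s-e_a)(e_t-e_b)^T$ lies in $\mathcal H_K$ and has a nonzero $(s,t)$ entry. As $K$ is empty or has at least four elements, $\mathcal H_K$ determines $K$. So $K$ depends only on $\mathcal F(\mu)$, and hence only on the E-4 class.

(ii). This follows from (i) and the matrices just exhibited.

(iii). The set $\mathcal A$ of all matrices $C$ of tables with mean $p$ is convex, and its members satisfy $C\one=p$. It contains $pp^T$. The equally likely profiles $p\pm\varepsilon(e_s-e_t)$ show that it also contains $pp^T+\varepsilon^2(e_s-e_t)(e_s-e_t)^T$. Hence $\dim\mathcal A=\binom n2$. Taking diagonals shows that for $n\ge3$ the attainable association vectors form a convex set of dimension $n$.

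On each of these two sets, $\tau_\alpha$ is an affine function with range $[0,1]$. A level set with $0<\tau<1$ meets the relative interior, so it has codimension one. This gives dimension $\binom n2-1$ for the matrices, which is zero when $n=2$. For $n\ge3$ it gives dimension $n-1>0$ for the vectors.

Now let $\tau\in\{0,1\}$ and $L=\{s:\alpha_s=0\}$. The E-5 class is described by $\theta_s=\tau$ for all $s\notin L$. For $\tau=0$ this says that $z_s=p_s$ for $s\notin L$. For $\tau=1$ it says that each profile is a vertex or is supported in $L$. If $L=\emptyset$, the table is unique.

Otherwise, the conditional law $\omega$ of $z_L/|z_L|$ given $z_L\ne0$ is an arbitrary table on $L$ with mean $p_L/|p_L|$. The block of $C$ on $L\times L$ is a fixed positive multiple of $C(\omega)$, and the other entries are fixed. So the dimension is $\binom{n_0}2$, and the diagonal varies when $n_0\ge2$. The statements on equality of classes follow. $\square$

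\medskip
\noindent{\bf Proof of Theorem \ref{thmCore}:}

Independence of the choices was shown in part (i) above. A reduction has at most $n$ steps, and each reduced profile is a normalized restriction of an original one. So it suffices to find a threshold structure, when one exists, in polynomial time.

For a given partition, T2 is checked directly. Condition T1 says that $z_s/c_s+b_s\ge\lambda(z)$, with equality if $z_s>0$. Thus T1, T3 and the inequalities of T4 form a homogeneous linear system in $1/c_s$, $b_s$ and $\lambda(z)$. We may impose $1/c_s\ge1$ and solve it by linear programming. It remains to show that few partitions need to be tried. Suppose that a structure exists.

If $S=\emptyset$, then $(\emptyset,\{j\},N\setminus\{j\})$ also works for any $j\in J$. There are $n$ partitions of this form.

If $S\ne\emptyset$ and $L=\emptyset$, then $S$ is the support of a profile of top score with at most one element removed. There are at most $(n+1)|R|$ such partitions.

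If $S\ne\emptyset$ and $L\ne\emptyset$, fix $s\in S$. The profiles of top score form the set $R_s$ on which $z_s$ is largest. Let $J'$ consist of the categories that vanish on $R_s$, let $S'$ consist of those that are positive and constant on $R_s$, and let $L'$ be the rest. Then $S\subseteq S'$ and $J'\subseteq J$. By T3 and T4, the categories of $(S'\setminus S)\cup L'$ vanish outside $R_s$. So those in $S'\setminus S$ satisfy T1 with a threshold just below the top score. Hence $(S',J',L')$ also carries a structure, and this partition is determined by $s$. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thmTable}:}

By Lemma \ref{lemRed}, it suffices to consider the last table $\mu$ of the reduction. If it is irreducible, other tables are matched to it by Lemma \ref{lemIrr}. If its structure is complete with $S=\emptyset$, it is unique by Lemma \ref{lemComp}, and the stated conditions hold with (a).

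Let the structure be complete with $S\ne\emptyset$. Uniqueness requires $\mu=\mu^\circ$, which says that each $j\in J$ is positive in exactly one profile. Assume this. Then (a) says that $\sum_jm_j=1$, and (b) says that $\gamma_j\ge t_*$ for all $j\in J$.

Under (a), each $\nu_j$ must have mass exactly $m_j$, so $\nu_j=m_j\delta_{\gamma_j}$. Under (b), we have $I_j\subseteq(0,\gamma_j]$ and $\int t(\gamma_j-t)\,d\nu_j=0$, which gives the same conclusion.

If both fail, choose $j$ with $\gamma_j<t_*$ and replace $\nu_j$ by
\[
\frac{p_j}2\left(\frac{\delta_{\gamma_j-\varepsilon}}{\gamma_j-\varepsilon}+\frac{\delta_{\gamma_j+\varepsilon}}{\gamma_j+\varepsilon}\right).
\]
This measure has moments $p_j$ and $q_j$, and its mass tends to $m_j$ as $\varepsilon\to0$. Since $\sum_jm_j<1$, a small $\varepsilon>0$ gives a second matched table. $\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:}

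(i). If $A\ne N$, remove the constant coordinates by the structure with $S=N\setminus A$, $L=A$ and a constant score. If $A=\emptyset$ we are done. Otherwise this multiplies all $\sigma_s$ by one factor, so we may assume that $A=N$.

A structure with $L\ne\emptyset$ would have $J=\emptyset$ by T2. Its coordinates in $S\neq\emptyset$ would be constant by T1 and T3, which is excluded. A structure with $S=N$ allows only one profile, and is also excluded. By T2, the only remaining possibility is $J=\{j\}$ and $L=\emptyset$. Then all $Z_s$ with $s\ne j$ are increasing affine functions of the score, so $\sigma_j=\sum_{s\ne j}\sigma_s$.

Conversely, this equality is the equality case of the triangle inequality for $Z_j-p_j=-\sum_{s\ne j}(Z_s-p_s)$. It forces $Z_s-p_s=-(\sigma_s/\sigma_j)(Z_j-p_j)$ for $s\ne j$. The score $\lambda=-z_j$ then gives a complete structure, where T4 holds because all profiles are strictly positive. So the table has a complete structure if $2\max_s\sigma_s=\sum_s\sigma_s$, and is irreducible otherwise.

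(ii). Take profiles with $z_az_b>0$ and $z'_cz'_d>0$, and any threshold structure. By symmetry assume $\lambda(z)\le\lambda(z')$. Since $z'_a=z'_b=0$, T1 gives $a,b\notin S$. Then T2 gives $a,b\in L$. By T3, $\lambda(z')\le\lambda(z)$, and the same argument gives $c,d\in L$. The hypothesis passes to the reduced table, so all four categories survive the whole reduction.

(iii). For an irreducible table use Lemma \ref{lemIrr}. If there is a structure with $S=\emptyset$, then $\theta_j=1$ for $j\in J\neq\emptyset$, so $\Theta^{Y|X}$ is a boundary point. If there is one with $S\ne\emptyset$, then $\int F\,d\mu'\ge0$ is a nontrivial affine inequality for the attainable association vectors. It holds with equality at $\Theta^{Y|X}$.

(iv). A variable independent of $Y$ has empty core. For $|K|\ge4$, choose $d$ with support $K$, coordinate sum zero, and at least two entries of each sign. By (i), the equally likely profiles $p\pm\varepsilon d$ have core $K$ for small $\varepsilon>0$. $\square$

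\medskip
\noindent{\bf Proof of Theorem \ref{thmSquare}:}

(1). We show by induction on $n$ that every table is matched to one with at most $n$ profiles. The case $n=1$ is trivial.

First let $\mu$ have a threshold structure. If $L\ne\emptyset$, Lemma \ref{lemRed} and the induction hypothesis give at most $|J|+|L|=n-|S|$ profiles. If $L=\emptyset$ and $S\neq\emptyset$, then $\mu^\circ$ has at most $n-|S|+1$. If $L=S=\emptyset$, then $\mu$ has $n$. So $n$ profiles suffice. In fact $n-1$ suffice, except possibly when $S=\emptyset$, or when $L=\emptyset$ and $|S|=1$.

Put $u_s=p_s-q_s=\sum_{t\ne s}C_{st}$, and consider the linear functionals
\begin{equation}\label{func}
u_s\qquad\mbox{and}\qquad\sum_{t\ne s}u_t-u_s=\sum_{\substack{t,t'\in N\setminus\{s\}\\ t\ne t'}}C_{tt'}\qquad(s\in N)
\end{equation}
of $(p,q)$. They are nonnegative on $\mathcal M$. By T2, one of them vanishes in each exceptional case: the first at $s\in J$ when $S=\emptyset$, and the second when $S=\{s\}$ and $L=\emptyset$.

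Now let $\mu$ be irreducible. By Lemma \ref{lemIrr}, all the functionals (\ref{func}) are positive at $(p,q)$. We subtract an atom until the boundary is reached, a standard step for truncated moment problems (cf.\ di Dio and Schm\"udgen (2017)). We choose a vertex, since the functionals (\ref{func}) vanish at $\phi(e_1)$.

Let $\eta\le p_1<1$ be the largest number with $(p,q)-\eta\phi(e_1)\in\mathcal M$. Put
\[
(p',q')=\frac{(p,q)-\eta\phi(e_1)}{1-\eta}.
\]
This is a boundary point of $\mathcal M$ at which all the functionals (\ref{func}) are still positive. We have $|p'|=1$ and $p'_s\ge p'_s-q'_s>0$, so $(p',q')$ belongs to a table. By Lemma \ref{lemIrr} this table has a threshold structure, and the structure is not exceptional. Hence $(p',q')$ is attained with at most $n-1$ profiles. Restoring $e_1$ gives at most $n$.

(2). For the second assertion, Lemmas \ref{lemRed} and \ref{lemComp} and step (1) reduce the proof to an irreducible $\mu$. By Lemma \ref{lemIrr}, for small $\varepsilon>0$ there is a table with mean $p$ and variances $(q_s-p_s^2)/(1-\varepsilon)^2$. By (1), we may take it to have at most $n$ profiles. Its image under $z\mapsto\varepsilon p+(1-\varepsilon)z$ is matched to $\mu$ and has strictly positive profiles.

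List these profiles as $z^1,\dots,z^n$ with positive masses $\pi_i$, repeating a profile if necessary. Let $B$ be the matrix with columns $\sqrt{\pi_i}\,z^i$. Then $C_0=BB^T\in\mathcal F(\mu)$, and $B=C_0^{1/2}O$ for an orthogonal matrix $O$. We perturb this positive factor, as in the study of the interior of the completely positive cone (cf.\ D\"ur and Still (2008)).

The square root is continuous on positive semidefinite matrices. So for all $C'\in\mathcal F(\mu)$ near $C_0$, the matrix $(C')^{1/2}O$ has strictly positive columns $v^i$. The table with mass $|v^i|^2$ at $v^i/|v^i|$ has matrix $C'$. Its total mass is $\one^TC'\one=1$ and its mean is $C'\one=p$. Thus a neighborhood of $C_0$ in $\mathcal F(\mu)$ is attained with at most $n$ profiles. Since $\mathcal F(\mu)$ is convex, this neighborhood contains a nonempty relatively open subset of $\aff\mathcal F(\mu)$.

(3). If $X$ has $n_X$ categories, then
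\[
n-\sum_s(1-p_s)(1-\theta_s)=\sum_s\gamma^{ss}=\sum_i\sum_sp(Y=s|X=i)\,p(X=i|Y=s)\le n_X.
\]
This proves the last assertion. $\square$

\section*{REFERENCES}
\begingroup\small\parindent0pt\parskip3pt

Blackwell, D. (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} 24, 265--272.

Blekherman, G., Dey, S. S., Dunbar, A. and Kocuk, B. (2026). Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970.

Bomze, I. M. and Locatelli, M. (2012). Separable standard quadratic optimization problems. {\it Optim. Lett.} 6, 857--866.

Chv\'atal, V. and Hammer, P. L. (1977). Aggregation of inequalities in integer programming. {\it Ann. Discrete Math.} 1, 145--162.

Dey, S. S. and Kocuk, B. (2025). Convexification of a separable function over a polyhedral ground set. arXiv:2510.16595, version of October 2025.

di Dio, P. J. and Schm\"udgen, K. (2017). The multidimensional truncated moment problem: Carath\'eodory numbers. arXiv:1703.01494.

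D\"ur, M. and Still, G. (2008). Interior points of the completely positive cone. {\it Electron. J. Linear Algebra} 17, 48--53.

Friedbaum, J., Adiga, S. and Tandon, R. (2024). Fine-grained uncertainty quantification via collisions. arXiv:2411.12127.

Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. {\it J. Amer. Statist. Assoc.} 49, 732--764.

Huang, W., Shi, Y. and Wang, X. (2011). Nominal association measures for categorical data. arXiv:1109.2553.

Huang, W., Shi, Y. and Wang, X. (2013). A nominal association matrix with feature selection for categorical data. arXiv:1307.7841.

Lavi, Y. (2026). A linear gap for the maximal cp-rank. arXiv:2610.02289.

Mahadev, N. V. R. and Peled, U. N. (1995). {\it Threshold Graphs and Related Topics}. North-Holland.

Shaked-Monderer, N. (2020). On the number of CP factorizations of a completely positive matrix. arXiv:2009.12290.

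\endgroup
\end{document}
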